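# Curvature Hidden from Clean Gradients: The Round Complexity of Hessian Recovery with and without Target Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding noise to the targets of a regression problem makes its batch gradients reveal the Hessian. We determine how much this saves over the best method that leaves the targets unchanged. Suppose that each of $k$ balanced batches in dimension $d$ returns one gradient per round, at a point of the learner's choice, and let $\rho=d/(k\epsilon^2)\le d$. Up to logarithmic factors, recovering the Hessian to relative error $\epsilon$ takes $1+\rho$ rounds with target noise and $1+(d\rho(1+\rho))^{1/3}$ rounds without it. In particular, with about $d/\epsilon^2$ batches, two rounds suffice with noise, whereas $\widetilde\Theta(d^{1/3})$ rounds are necessary and sufficient with clean gradients. The gap extends to optimisation. With about $d$ batches, target noise solves least squares in $O(\log d)$ rounds at any condition number, while every clean method needs $d^{\Omega(1)}$ rounds. All lower bounds hold for arbitrary adaptive randomised algorithms.

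## 1 Introduction

In distributed training, a learner often sees batch gradients and nothing else. Jamshidi, Haitsiukevich and Puolamäki (2026) showed that such a learner can recover the Hessian of linear regression from $O(d/\epsilon^2)$ batches. It adds Gaussian noise to the targets, with variance equal to the batch size, and takes the covariance of the gradients.

They also argue that the noise is necessary, by showing that this covariance is biased without it. That leaves open what other clean methods can do. A learner can choose its query points, form Hessian–vector products, and run a different Krylov or quasi-Newton method on every batch. We ask whether target noise supplies anything that these tools cannot.

Batch $j\in[k]$ has inputs $X^{(j)}\in\mathbb R^{n\times d}$ and targets $y^{(j)}\in\mathbb R^n$. Write

$$L^{(j)}(w)=\frac1{2n}\|X^{(j)}w-y^{(j)}\|^2,\qquad H_j=\frac1nX^{(j)\top}X^{(j)},$$

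and let $L$ and $H$ be their averages over $j$. A *clean query* to batch $j$ returns $\nabla L^{(j)}(w)$ at a chosen $w$. A *noisy query* returns this gradient with targets $y^{(j)}+\xi$, for a chosen $\xi$. In one *round*, the learner sends one query to each batch. The queries may differ between batches and may depend on all earlier rounds. Arithmetic is exact and computation is free.

We call an instance *balanced* if $H\succ0$ and

$$\operatorname{tr}(H^{-1}H_j)\le 30d\qquad\text{for all } j.$$

These traces always average to $d$. The condition excludes instances in which a few batches hold all the data. Any other constant could replace 30 in the upper bounds.

**Problem (Hessian recovery).** On every balanced instance, output $\widehat H$ such that, with probability at least $2/3$,

$$(1-\epsilon)H\preceq\widehat H\preceq(1+\epsilon)H .$$

Throughout, we put

$$\rho=\frac d{k\epsilon^2},\qquad T_*=\big(d\rho(1+\rho)\big)^{1/3},\qquad \ell=\log(kd).$$

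We assume that $d$ is large, $\log k\le d$, $\epsilon\le\epsilon_0$ for a small absolute constant $\epsilon_0$, and $\rho\le d$. The last restriction is natural, since $d+1$ clean rounds always determine $H$. Two insights explain the value of $T_*$.

**Insight 1: Target noise applies a matrix square root.** One noisy gradient yields a sample from $\mathcal N(0,H_j)$. Clean gradients give products with $H_j$, so they must approximate the square root by a polynomial. With $T$ products, deflation reduces the norm of $H_j$ to about $\operatorname{tr}(H_j)/T$. A polynomial of degree $T$ then resolves eigenvalues down to $\operatorname{tr}(H_j)/T^3$.

**Insight 2: Large examples can mask everything below that scale.** We construct a random positive semidefinite matrix that no $T$ adaptive queries can filter out. When it is added to a batch Hessian, it acts as observation noise on the rest of that Hessian. Independent masks average to nearly a multiple of the identity, so the learner still has to find what lies beneath them.

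**Our Contributions.** **(1)** We prove that every clean algorithm needs $\widetilde\Omega(1+T_*)$ rounds, even when $H$ has condition number at most 6 (Theorem 5.1). **(2)** We give a clean algorithm that matches this bound (Theorem 4.1), and we show that the complexity with noise is $\widetilde\Theta(1+\rho)$ (Theorem 3.1). **(3)** We show that a polynomial lower bound persists for i.i.d. inputs (Theorem 5.4). **(4)** We prove an exponential separation in rounds for minimising $L$, where the learner need not estimate $H$ at all (Theorem 6.1).

## 2 Related Work

**Curvature from random targets.** Estimating curvature by back-propagating random vectors or sampled labels is an established technique (Martens et al., 2012; Martens and Grosse, 2015). Kunstner et al. (2019) explain why gradients at the observed labels are a poor substitute. Jamshidi et al. (2026) give operator-norm guarantees for batch gradients, and their Corollary 5.1.1 is the closest earlier necessity result. These negative results concern particular estimators. Ours cover all algorithms, including those that use Hessian–vector products (Pearlmutter, 1994).

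**Matrix–vector lower bounds.** Adaptive queries to a single matrix have been analysed using Wigner matrices (Simchowitz et al., 2018), Wishart matrices (Braverman et al., 2020), and reductions to block Krylov methods (Chewi et al., 2024; Dereziński et al., 2026). Such bounds cannot exceed $d$ queries, which is only one round when $k=d$. Our lower bound allows about $d^{4/3}$ queries in that regime. We borrow from Braverman et al. the idea of choosing an ensemble whose posterior keeps its form, and apply it to the inverse Wishart law.

**Deflation and polynomial filters.** Our algorithm combines known tools. Deflation followed by random probing appears in Hutch++ (Meyer et al., 2021). Trading deflation against Krylov depth gives a cube root in low-rank approximation (Bakshi et al., 2022). Chains of regularised approximations are used in spectral sparsification (Kapralov et al., 2014).

**Rounds in distributed optimisation.** Arjevani and Shamir (2015) prove multi-round lower bounds from chain-structured quadratics, for algorithms that obey a span-type restriction. We use a chain of hidden rotations and make no such restriction. The induction follows the pattern of pointer chasing (Nisan and Wigderson, 1993).

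## 3 Warm-up: A Noisy Gradient Is a Gaussian Sample

Query a batch twice at the same point, once cleanly and once with $\xi\sim\mathcal N(0,nI)$. The answers differ by

$$X^{(j)\top}\xi/n\sim\mathcal N(0,H_j).$$

This is the calibration of Jamshidi et al., who also suggest using clean and noisy gradients together. Subtracting the two removes the bias exactly.

**Theorem 3.1.**

(a) The average outer product of these differences solves Hessian recovery after one clean round and $\lceil C\rho\ell^2\rceil$ noisy rounds.

(b) Every algorithm needs at least $c\rho$ rounds, whatever target perturbations it uses.

Part (a) needs no bound on the condition number. If $k\ge Cd\ell^2/\epsilon^2$, it uses two rounds.

A biased covariance does not by itself make clean recovery hard. For Gaussian inputs with covariance $\Sigma$, Lemma 5.1 of Jamshidi et al. shows that the clean gradient covariance is a multiple of $\Sigma$ plus $gg^\top/n$, where $g$ is the mean gradient. It therefore still determines $\Sigma$ up to scale. Section 5 uses inputs of a different kind.

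## 4 Clean Gradients Recover $H$ in Cube-Root Many Rounds

**Theorem 4.1.** Given $\mu,\kappa$ with $\mu I\preceq H\preceq\kappa\mu I$, Hessian recovery can be solved in $O\big((1+T_*)\log^4(kd\kappa)\big)$ clean rounds.

After one round at $w=0$, each clean query gives a product $H_jz=\nabla L^{(j)}(z)-\nabla L^{(j)}(0)$. The algorithm repeats the following step with an improving preconditioner. Appendix B.2 specifies the parameters.

> **Algorithm 1: One refinement step.** The input is $P\succeq H$. Put $\bar H_j=P^{-1/2}H_jP^{-1/2}/k$. For each batch in parallel:
>
> 1. Compute a Nyström approximation $N_j$ of $\bar H_j$ from $2r$ Gaussian probes. Put $R_j=\bar H_j-N_j$.
> 2. Let $S_j=s(R_j)$ and $E_j=R_j-S_j^2$, where $s$ is a polynomial of degree $q$ approximating $\sqrt x$.
> 3. Draw $m$ standard Gaussian vectors $z$. Let $\widehat R_j$ be the average of $S_jzz^\top S_j+\frac12(E_jzz^\top+zz^\top E_j)$.
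>
> Return $\widehat H=P^{1/2}\sum_j(N_j+\widehat R_j)P^{1/2}$.

The vectors $S_jz$ imitate target noise. The terms containing $E_j$ correct the bias of the imitation.

## 5 Faster Recovery Fails without Target Noise

**Theorem 5.1.** Every clean algorithm for Hessian recovery needs at least $cT_*/\ell^5$ rounds. This holds even if $H$ has condition number at most 6 and only $\|\widehat H-H\|\le\epsilon\|H\|$ is required. It also holds if the learner may ask its $T$ queries per batch in any sequential order.

The proof uses *masked instances*, which have zero targets and Hessians

$$H_j=M_j+\Phi_j^\top\Lambda_j\Phi_j+\sigma W_j. \tag{1}$$

Here $\Phi_j$ is a standard Gaussian matrix with $d$ columns, $\Lambda_j\succeq0$ is a random weight matrix, $W_j$ is a GOE matrix, and $\sigma>0$. These matrices are independent of each other and of the signal $M=(M_1,\dots,M_k)$.

Let the learner make $T<d$ queries to each batch. We may take the queries to batch $j$ to be the orthonormal columns of a $d\times T$ matrix $Z_j$. Put

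$$A_j=\Phi_jZ_j,\qquad D_j=A_j^\top\Lambda_j^2A_j+\sigma^2I .$$

The matrix $D_j$ acts as the covariance of the observation noise. Let $\Pi$ be the transcript and let $\mathsf I$ denote mutual information.

**Lemma 5.2 (Information through a mask).**

(a) If every $M_j$ equals $bI+\alpha W_0$, for one GOE matrix $W_0$, then

$$\mathsf I(M;\Pi)\le\alpha^2\sum_j\big(d\,\mathbb E\operatorname{tr}D_j^{-1}+T^2/\sigma^2\big).$$

(b) If $\|M_j\|\le K$ for all $j$, then

$$\mathsf I(M;\Pi)\le\sum_j\big(K^2\,\mathbb E\operatorname{tr}D_j^{-1}+T^2\log(1+K^2/\sigma^2)\big).$$

The learner will adapt its queries to make $D_j$ small. The main technical step limits how well it can do so.

**Lemma 5.3 (A mask that resists adaptation).** For every large $T$ there is a law for $\Lambda_j$ with the following property. For every learner and every $j$, with probability at least $1-Ce^{-cT}$,

$$\operatorname{tr}\Lambda_j\le C\log^2T,\qquad\|\Lambda_j\|\le C/T,$$

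and, for all $i\le T$, the $i$-th smallest eigenvalue of $D_j$ is at least $c\,i^2/(T^3\log^4T)$.

This mask has dependent examples. A simpler mask gives a bound for the population covariance of i.i.d. inputs, which is the quantity that Jamshidi et al. estimate.

**Theorem 5.4.** Let $d\le k\le d^{3/2}$ and $n=(kd)^4$. There is a family of finite mixtures of centred Gaussians, with covariances $\Sigma$ of condition number at most 3, for which the following holds. With i.i.d. inputs and zero targets, achieving $\|\widehat\Sigma-\Sigma\|\le\epsilon_0\|\Sigma\|$ with probability $2/3$ requires $c(d^2/k)^{1/5}$ clean rounds. With target noise, $1+\lceil Cd\ell^2/k\rceil$ rounds suffice.

## 6 Gradient-Only Optimisation

A learner might minimise $L$ without learning $H$. The next theorem shows that it still benefits from target noise. Say that $\widehat w$ has *accuracy* $\eta$ if $L(\widehat w)-\min L\le\eta\,(L(0)-\min L)$.

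**Theorem 6.1.** Let $d\le k\le d^2$. Consider balanced instances of condition number at most $\kappa$, and success probability $2/3$.

(a) With target noise, accuracy $\eta$ is attainable in $O(1+d\ell^2/k+\log(1/\eta))$ rounds.

(b) With clean gradients, accuracy $1/d$ requires at least $c\,\ell^{-2}\min\{\sqrt\kappa,\ (d^2/k)^{1/10}\}$ rounds.

For $k\approx d\log^2d$ and $\kappa=d^{1/5}$, conjugate gradients is therefore optimal among clean methods up to logarithmic factors, at $\widetilde\Theta(d^{1/10})$ rounds. Target noise reduces this to $O(\log d)$ rounds.

## 7 Conclusion and Future Work

We determined the round complexity of Hessian recovery with and without target noise, up to logarithmic factors. The noise saves polynomially many rounds, both in recovering the Hessian and in minimising the loss.

Two gaps remain. For optimisation with $k\approx d$ and arbitrary polynomial condition number, we only place the exponent of $d$ between $1/10$ and $1/3$. For Hessian recovery from balanced batches of i.i.d. inputs, we place it between $1/5$ and $1/3$. Our hard instances also rely on examples of very different norms and on targets with no Gaussian noise of their own. They do not show that injection is needed for well-conditioned sub-Gaussian data.

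## A PRELIMINARIES

### A.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants stay fixed. Tildes in $\widetilde\Theta$ and $\widetilde\Omega$ hide powers of $\log(kd\kappa)$.

A GOE matrix is symmetric, with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it. The inverse Wishart law $\mathrm{IW}_N(\nu,\Psi)$ has density proportional to

$$\det(\Omega)^{-(\nu+N+1)/2}\exp\big(-\tfrac12\operatorname{tr}\Psi\Omega^{-1}\big).$$

In lower bounds we draw a random instance and fix the learner's random seed. The instance will be admissible (positive semidefinite, balanced and suitably conditioned) with probability $1-o(1)$. On other symmetric matrices we extend the learner's behaviour arbitrarily. Any $H_j\succeq0$ is realised by $n=d$ and $X^{(j)}=\sqrt d\,H_j^{1/2}$.

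### A.2 Useful Prior Results

**Fact A.1** (Vershynin, 2018). With probability $1-2e^{-t^2/2}$, the singular values of an $N\times T$ standard Gaussian matrix, $N\ge T$, lie within $\sqrt T+t$ of $\sqrt N$. A $d\times d$ GOE matrix has norm at most $3\sqrt d$ with probability $1-Ce^{-cd}$. For fixed $\Lambda\succeq0$ and standard Gaussian $\Phi$ with $d$ columns, Bernstein's inequality and a net give, with probability $1-Ce^{-cd}$,

$$\|\Phi^\top\Lambda\Phi-(\operatorname{tr}\Lambda)I\|\le C\big(\|\Lambda\|_F\sqrt d+\|\Lambda\|d\big),\qquad\operatorname{tr}\Phi^\top\Lambda\Phi\le2d\operatorname{tr}\Lambda .$$

**Fact A.2** (Tropp, 2016). For independent centred $d\times d$ matrices $Y_i$, put $v=\max\{\|\sum\mathbb EY_iY_i^\top\|,\|\sum\mathbb EY_i^\top Y_i\|\}$. Then

$$\mathbb E\Big\|\sum_iY_i\Big\|\le C\sqrt{v\log d}+C\log d\,\big(\mathbb E\max_i\|Y_i\|^2\big)^{1/2}.$$

We apply this with symmetric $F_i,G_i$ and independent standard Gaussian vectors $z_i$, $i\le s$. Since $\mathbb E\|Gz\|^2zz^\top\preceq3\|G\|_F^2I$ and $\|Fz\|\|Gz\|$ is sub-exponential,

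$$\mathbb E\Big\|\sum_iF_i(z_iz_i^\top-I)G_i\Big\|\le C\sqrt{v'\log d}+C\log^2(sd)\max_i\|F_i\|_F\|G_i\|_F, \tag{2}$$

where $v'=\max\{\|\sum_i\|G_i\|_F^2F_i^2\|,\ \|\sum_i\|F_i\|_F^2G_i^2\|\}$.

**Fact A.3** (Halko et al., 2011, Corollary 10.9, applied to $B^{1/2}$). Let $B\succeq0$, let $r\ge4$, and let $G$ be a $d\times2r$ standard Gaussian matrix. The Nyström approximation $N=BG(G^\top BG)^+G^\top B$ satisfies $0\preceq N\preceq B$. With probability $1-Ce^{-r}$, also $\|B-N\|\le C\operatorname{tr}(B)/r$.

**Fact A.4** (Gaussian observations). For independent standard Gaussian noise $g$,

$$\mathsf I(x;x+g)\le\tfrac12\log\det(I+\operatorname{Cov}x)\le\tfrac12\operatorname{tr}\operatorname{Cov}x.$$

If a Gaussian vector is observed through adaptively chosen linear functionals, its posterior is the same as if those functionals had been fixed in advance. In particular, its covariance does not increase.

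**Fact A.5** (Otto and Villani, 2000, with the Ricci curvature $(p-2)/4$ of $SO(p)$). For $p\ge3$, every law $\mu$ on $SO(p)$ satisfies $\mathcal W_2^2(\mu,\mathrm{Haar})\le(C/p)\,\mathrm{KL}(\mu\|\mathrm{Haar})$. Here $\mathcal W_2$ is the Wasserstein distance for the Frobenius norm.

**Fact A.6** (Jiang and Li, 2015; Bubeck et al., 2016). Let $G$ be an $n\times p$ standard Gaussian matrix and $W$ a $p\times p$ GOE matrix. If $n/p^3\to\infty$, the total variation distance between $G^\top G$ and $nI+\sqrt n\,W$ tends to zero.

**Fact A.7** (Fano's inequality for the GOE). Let $W_0$ be a $d\times d$ GOE matrix, possibly conditioned on an event of probability at least $1/2$. Suppose a symmetric estimate $\widehat W(\Pi)$ satisfies $\min_t\|\widehat W-W_0-tI\|\le\sqrt d/4$ with probability at least $1/2$. Then $\mathsf I(W_0;\Pi)\ge cd^2$.

Indeed, on this event the squared errors above the diagonal sum to at most $d^2/32$. For a fixed $\widehat W$, that has probability at most $2\,\mathbb P(\chi^2_{d(d-1)/2}\le d^2/32)\le e^{-cd^2}$. Data processing for the indicator of the event gives the claim.

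## B PROOFS

### B.1 Proof of Theorem 3.1

(a) Put $\tau=30d/k=30\rho\epsilon^2$. The matrices $\bar H_j=H^{-1/2}H_jH^{-1/2}/k$ sum to $I$ and have trace at most $\tau$. After $m$ noisy rounds, $H^{-1/2}\widehat HH^{-1/2}-I$ has the law of the sum in (2), with $m$ copies of $F=G=(\bar H_j/m)^{1/2}$ for each $j$. For $m=\lceil C\rho\ell^2\rceil$, its expected norm is at most

$$C\sqrt{\tau\ell/m}+C\ell^2\tau/m\le\epsilon/3.$$

Markov's inequality finishes the proof.

(b) We prove this under all the relaxations listed in Theorem 5.1. Take $n=d$, zero targets, and

$$X^{(j)}=\sqrt d\,\Big(I+\alpha W_0+\frac{G_j}{20\sqrt d}\Big),\qquad\alpha=\frac{C_0\epsilon}{\sqrt d},$$

where the $G_j$ are independent standard Gaussian matrices. Since $\rho\le d$, we have $k^{-1/2}\le\epsilon$. Take $\epsilon_0\le C_0^{-2}$. By Fact A.1, with probability $1-o(1)$ the instance is admissible and

$$H=\tfrac{401}{400}I+2\alpha W_0+\Delta,\qquad\|\Delta\|\le C\epsilon,$$

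with $C$ independent of $C_0$. For large $C_0$, Fact A.7 shows that a successful learner has $\mathsf I(W_0;\Pi)\ge cd^2$.

Each answer is determined by $X^{(j)}w$ and one subsequent product with $X^{(j)\top}$. These are $2d$ linear functionals of $X^{(j)}$. Orthonormalise the functionals within each batch. Each then reveals $\alpha\langle Q,W_0\rangle$, for some $\|Q\|_F=1$, plus fresh Gaussian noise of variance $1/(400d)$. By Fact A.4 it carries at most $C\epsilon^2$ nats. Hence $CkTd\epsilon^2\ge cd^2$, so $T\ge c\rho$. ∎

### B.2 Proof of Theorem 4.1

Put $\ell'=\log(kd\kappa)$ and $\tau=30d/k$, and choose

$$r=\lceil T_*+C\ell'\rceil,\qquad m=\lceil\rho\rceil\lceil C\ell'^3\rceil,\qquad q=\Big\lceil\sqrt{d\rho/(r\lceil\rho\rceil)}\,\Big\rceil .$$

Algorithm 1 makes $2r+2mq$ queries per batch. This is $O((1+T_*)\ell'^3)$, because $\rho\le T_*$ and $d\rho\lceil\rho\rceil/r\le T_*^2$.

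**One step.** As $P\succeq H$, we have $\sum_j\bar H_j\preceq I$ and $\operatorname{tr}\bar H_j\le\tau$. By Fact A.3, $0\preceq R_j\preceq\bar H_j$. Except with probability $(kd\kappa)^{-1}$, also $\|R_j\|\le a:=C\tau/r$ for all $j$.

The Fourier series of $|\sin\phi|$ can be written as

$$|\sin\phi|=\frac8\pi\sum_{i\ge1}\frac{\sin^2(i\phi)}{4i^2-1}.$$

Its terms are nonnegative, and $\sin^2(i\phi)$ is a polynomial of degree $i$ in $\sin^2\phi$. Truncate at $i=q$, multiply by $\sqrt a$, and substitute $x=a\sin^2\phi$. This defines a polynomial $s$ with

$$0\le s(x)\le\sqrt x\le s(x)+\sqrt\theta\quad\text{on }[0,a],\qquad\theta=a/q^2 .$$

Therefore $S_j^2\preceq R_j$ and $E_j^2\preceq4\theta R_j$.

The estimate $\widehat R_j$ is unbiased for $R_j$. Apply (2) to its two parts.

- For $F=G=S_j/\sqrt m$, both $v'$ and the maximum in (2) are at most $\tau/m$.
- For $F=E_j/m$ and $G=I$, we have $v'\le4\theta d/m$. The maximum is at most $2\sqrt{\theta\tau d}/m\le(\theta d+\tau)/m$.

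Our parameters make $\tau/m$ and $\theta d/m$ at most $c\epsilon^2/\ell'^3$, with $c$ as small as we wish. By Markov's inequality, except with probability $c/\ell'$,

$$\|P^{-1/2}(\widehat H-H)P^{-1/2}\|\le\epsilon/12. \tag{3}$$

**Iteration.** We maintain $H+\lambda I\preceq P\preceq3(H+\lambda I)$, starting from $\lambda=\kappa\mu$ and $P=2\lambda I$. By (3),

$$\pm(\widehat H-H)\preceq\tfrac\epsilon4(H+\lambda I).$$

If $\lambda\le\mu$, then $\widehat H$ solves the problem. Otherwise $2\widehat H+\lambda I$ satisfies the invariant for $\lambda/2$. There are $O(\ell')$ steps, and a union bound completes the proof. ∎

### B.3 Proof of Lemma 5.2

Enlarge the transcript by revealing all $\Lambda_j$ at the start, and $a_t=\Phi_jz_t$ just before the answer to each query $z_t$. The learner's queries do not use this extra information. We bound the information in the enlarged transcript by the chain rule.

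Fix a batch and drop its index. Let $Z_t$, $A_t$, $D_t$ and $Y_t=HZ_t$ refer to its first $t$ queries. Condition on the signal and on the enlarged past before query $t$. All observations so far are linear in $(\Phi,W)$, so Fact A.4 gives the following description.

The compression of $W$ to $Z_{t-1}^\perp$ is an independent GOE matrix. For $e$ ranging over an orthonormal basis of $Z_{t-1}^\perp$, the vectors $\zeta_e=(\Phi e,\,Z_{t-1}^\top We)$ are independent standard Gaussians conditioned on

$$\begin{pmatrix}E\\ \sigma I\end{pmatrix}^{\!\top}\zeta_e=r_e,\qquad E=\Lambda A_{t-1},\qquad r_e=(Y_{t-1}-MZ_{t-1})^\top e. \tag{4}$$

Note that $E^\top E+\sigma^2I=D_{t-1}$. The component of $Hz_t$ in the span of $Z_{t-1}$ is already known by symmetry. We reveal the rest in two steps.

**Step 1: $a_t$ and $z_t^\top Hz_t$.** By (4),

$$a_t\sim\mathcal N\Big(ED_{t-1}^{-1}r_{z_t},\ (I+EE^\top/\sigma^2)^{-1}\Big). \tag{5}$$

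After whitening, this is $Jr_{z_t}$ plus standard noise, where

$$J^\top J=\sigma^{-2}D_{t-1}^{-1}E^\top E\preceq\sigma^{-2}I.$$

Also, $z_t^\top Hz_t-a_t^\top\Lambda a_t$ equals $z_t^\top Mz_t$ plus independent $\mathcal N(0,2\sigma^2)$ noise. Thus this step observes the $t$-vector $Z_t^\top Mz_t$ through a linear map of norm at most $1/\sigma$, in standard noise. Its information is at most

$$\tfrac12\log\det\big(I+\sigma^{-2}\operatorname{Cov}(Z_t^\top Mz_t\mid\text{past})\big). \tag{6}$$

**Step 2: the component of $Hz_t$ in $Z_t^\perp$.** For unit $e\perp Z_t$, the vector $(Y_t-MZ_t)^\top e$ is $\mathcal N(0,D_t)$ conditioned on its first $t-1$ coordinates. Put

$$v_t=D_t^{-1}e_t\big/(e_t^\top D_t^{-1}e_t)^{1/2},$$

where $e_t$ is the last coordinate vector. The inner product of an $\mathcal N(0,D_t)$ vector with $v_t$ is standard normal and independent of the first $t-1$ coordinates. So this step observes the projection of $MZ_tv_t$ onto $Z_t^\perp$ in standard noise. Its information is at most

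$$\tfrac12\operatorname{tr}\operatorname{Cov}(MZ_tv_t\mid\text{past}). \tag{7}$$

Padded with zeros, $v_1,\dots,v_T$ are orthonormal for the inner product $D_T$. Hence $\sum_t\|v_t\|^2=\operatorname{tr}D_T^{-1}$.

In case (a), the signal and the matrices $\Phi_j,W_j$ are jointly Gaussian. Fact A.4 gives $\operatorname{Cov}(Mu\mid\text{past})\preceq2\alpha^2\|u\|^2I$. So (6) is at most $\alpha^2t/\sigma^2$ and (7) is at most $\alpha^2d\|v_t\|^2$.

In case (b), they are at most $t\log(1+K^2/\sigma^2)$ and $K^2\|v_t\|^2$. Summing over queries and batches and taking expectations proves both claims. ∎

### B.4 Proof of Lemma 5.3

We fix one batch and begin with three auxiliary lemmas.

**Lemma B.1 (Effect of adaptation).** The pair $(\Lambda,A)$ can be generated so that

$$A=G+\Lambda AU, \tag{8}$$

where $G$ is a standard Gaussian matrix independent of $\Lambda$, and $U$ is strictly upper triangular. Column $t$ of $U$ is a function of

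$$A_{t-1}^\top\Lambda A_{t-1},\qquad A_{t-1}^\top\Lambda^2A_{t-1},\qquad A_{t-1}^\top\Lambda G,$$

and of randomness independent of $(\Lambda,G)$.

*Proof.* Fix the signal and the other batches. Generate the enlarged transcript from the conditional laws in B.3. To sample (5), draw fresh standard Gaussian vectors $g_t,g_t'$ and set

$$a_t=g_t+\Lambda A_{t-1}u_t,\qquad u_t=D_{t-1}^{-1}\big(r_{z_t}-A_{t-1}^\top\Lambda g_t-\sigma g_t'\big).$$

This is the orthogonal projection of $(g_t,g'_t)$ onto the constraint (4), so it has the required law. Steps 1 and 2 then generate $Hz_t$ from earlier answers, the signal, $a_t^\top\Lambda a_t$, $D_t$ and fresh Gaussians. Queries depend only on answers. Take the $g_t$ as the columns of $G$, and the $u_t$, padded with zeros, as the columns of $U$. ∎

**Lemma B.2 (An invariant of adaptive queries).** Let $\Omega\sim\mathrm{IW}_N(\nu,\Psi)$. Suppose an algorithm adaptively chooses $T<N$ linearly independent vectors, forming the columns of $B$, and sees their products with $\Omega$. Then

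$$\operatorname{tr}\big(\Psi B(B^\top\Omega B)^{-1}B^\top\big)\sim\chi^2_{T(\nu-N+T)} .$$

*Proof.* The trace depends only on the span of $B$. Rotate coordinates so that the first query is $e_1$. Write

$$\Omega=\omega\begin{pmatrix}1\\u\end{pmatrix}\begin{pmatrix}1\\u\end{pmatrix}^{\!\top}+\begin{pmatrix}0&0\\0&\Omega'\end{pmatrix},\qquad J=(-u\ \ I).$$

This change of variables has Jacobian $\omega^{N-1}$. Moreover, $\det\Omega=\omega\det\Omega'$ and $\Omega^{-1}=e_1e_1^\top/\omega+J^\top\Omega'^{-1}J$. Substituting into the density gives

$$\Psi_{11}/\omega\sim\chi^2_{\nu-N+1},\qquad\Omega'\mid(\omega,u)\sim\mathrm{IW}_{N-1}(\nu+1,\,J\Psi J^\top).$$

The first answer reveals exactly $(\omega,u)$. After subtracting a multiple of $e_1$, each later query has the form $J^\top b'$, and its answer is $(0,\Omega'b')$. Such queries are $\Omega$-orthogonal to $e_1$. The trace is therefore $\Psi_{11}/\omega$ plus the corresponding trace for $T-1$ queries to $\Omega'$.

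By induction, the second term is $\chi^2_{(T-1)(\nu-N+T+1)}$ conditionally on $(\omega,u)$. The degrees of freedom add up to $T(\nu-N+T)$. ∎

**Lemma B.3 (Extrapolation).** Let $\lambda_i=s\sin^2\frac{(2i-1)\pi}{4q}$ for $i\in[q]$. Then $\lambda_i\ge si^2/(4q^2)$. There are numbers $|c_i|\le2/i$ such that every nilpotent $U$ satisfies

$$I=\sum_{i=1}^qc_i(I-\lambda_iU)^{-1}+\prod_{i=1}^q(-\lambda_iU)(I-\lambda_iU)^{-1}. \tag{9}$$

*Proof.* Identity (9) is a partial fraction expansion, with $c_i=\prod_{h\ne i}\lambda_h/(\lambda_h-\lambda_i)$. Put $\phi_i=(2i-1)\pi/(4q)$. The $\lambda_i$ are the roots of the polynomial $Q$ defined by $Q(s\sin^2\phi)=\cos(2q\phi)$. Hence

$$|c_i|=\left|\frac{Q(0)}{\lambda_iQ'(\lambda_i)}\right|=\frac{\cot\phi_i}q\le\frac2i .$$

The bound on $\lambda_i$ follows from $\sin\phi\ge2\phi/\pi$. ∎

**The mask.** Let $C_1\ge32$ be the absolute constant in (10) below, and put $q=\lceil\log_2(C_1T^2)\rceil$. The matrix $\Lambda$ is block diagonal, with independent blocks. For each $m\in\{1,2,4,\dots\}$ with $m\le T$, it contains:

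- one block $\gamma_m\Omega_m$, where $N_m=\lceil96T^2/m\rceil$, $\gamma_m=T/N_m$ and $\Omega_m\sim\mathrm{IW}_{N_m}(N_m+T,I)$;
- $q$ scalar blocks $\lambda_iI$ of size $\lceil1/\lambda_i\rceil$, where the $\lambda_i$ are the nodes of Lemma B.3 for $s=s_m:=m^2/(3C_1T^3)$.

Each scalar block has size at least $96T$. There are $O(\log^2T)$ blocks, so union bounds over them preserve a failure probability of the form $Ce^{-cT}$.

**Trace and norm.** A scalar block has trace at most 2 and norm at most $1/T$.

Each diagonal entry of $\Omega_m$ has the law of $1/\chi^2_{T+1}$, whose $L^p$ norm is at most $2/T$ for $p=\lfloor T/4\rfloor$. Thus $\operatorname{tr}(\gamma_m\Omega_m)\le4$ except with probability $2^{-p}$.

The matrix $\Omega_m^{-1}$ is the Gram matrix of an $(N_m+T)\times N_m$ standard Gaussian matrix. By Rudelson and Vershynin (2009, Theorem 1.1), the smallest singular value of that Gaussian matrix is at least $cT/\sqrt{N_m}$, except with probability $Ce^{-cT}$. Thus $\|\gamma_m\Omega_m\|\le C/T$.

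**An inverse Wishart block controls $U$.** Fix $m$ and drop it from $N,\gamma,\Omega$. Let $A'$ and $G'$ be the rows of $A$ and $G$ in this block, and define $\|\beta\|_m=\|\gamma\Omega A'\beta\|$. We claim that, with probability $1-Ce^{-cT}$, there is a subspace $V_m\subseteq\mathbb R^T$ of codimension at most $2(m-1)$ on which

$$\|U\beta\|_m\le\frac{C_1T^3}{m^2}\|\beta\|_m,\qquad\|\beta\|\le C_1T^2\|\beta\|_m. \tag{10}$$

Put $B=\Omega^{1/2}A'$, $\Xi=\Omega^{1/2}G'$ and $\Delta=B^\top\Omega B$. Write $\|\beta\|_\Delta=\|\Delta^{1/2}\beta\|=\|\beta\|_m/\gamma$. Equation (8) becomes

$$B=\Xi+\gamma\Omega BU. \tag{11}$$

Given $\Omega$, the columns of $\Xi$ are i.i.d. $\mathcal N(0,\Omega)$. Therefore

$$\Omega\mid\Xi\sim\mathrm{IW}_N(N+2T,\ I+\Xi\Xi^\top).$$

This block contributes $\gamma B_{t-1}^\top B_{t-1}$, $\gamma^2B_{t-1}^\top\Omega B_{t-1}$ and $\gamma B_{t-1}^\top\Xi$ to the three matrices in Lemma B.1. Condition on $\Xi$, on the other blocks of $\Lambda$ and $G$, and on the independent randomness. Then (11) computes each column of $B$ from the products of $\Omega$ with earlier columns. The columns are almost surely linearly independent, because (5) is nondegenerate.

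So Lemma B.2 applies, with $3T^2$ degrees of freedom. Writing $F=B\Delta^{-1/2}$, we obtain, with probability $1-e^{-cT^2}$,

$$\|F\|_F^2+\|F^\top\Xi\|_F^2\le6T^2.$$

Put $\delta=6T^2/m\le N/16$. Each of $F$ and $F^\top\Xi$ has at most $m-1$ singular values above $\sqrt\delta$. Define $V_m$ by two conditions: $\Delta^{1/2}\beta$ is orthogonal to the corresponding right singular vectors of $F$, and $\beta$ is orthogonal to those of $F^\top\Xi$.

Multiplying (11) by $F^\top$ gives $\gamma\Delta^{1/2}U=F^\top F\Delta^{1/2}-F^\top\Xi$. Hence, for $\beta\in V_m$,

$$\|B\beta\|\le\sqrt\delta\,\|\beta\|_\Delta,\qquad\gamma\|U\beta\|_\Delta\le\delta\|\beta\|_\Delta+\sqrt\delta\,\|\beta\|. \tag{12}$$

By Fact A.1, with probability $1-Ce^{-cT}$ we have $\|\Omega^{-1/2}\|\le3\sqrt N$ and $\|G'\beta\|\ge\frac12\sqrt N\|\beta\|$ for all $\beta$. Multiplying (11) by $\Omega^{-1/2}$ now yields

$$\tfrac12\sqrt N\,\|\beta\|\le3\sqrt N\,\|B\beta\|+\gamma\|U\beta\|_\Delta\le(3\sqrt{N\delta}+\delta)\|\beta\|_\Delta+\sqrt\delta\,\|\beta\| .$$

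Since $\sqrt\delta\le\sqrt N/4$, this gives $\|\beta\|\le13\sqrt\delta\,\|\beta\|_\Delta$. By (12), $\gamma\|U\beta\|_\Delta\le14\delta\|\beta\|_\Delta$. Substituting the values of $\delta$ and $\gamma$ proves (10), with a constant that does not depend on the scalar blocks.

**The scalar blocks bound $D$ from below.** Let $\lambda_1,\dots,\lambda_q$ be the nodes at scale $m$. By (8), the rows of $A$ in block $i$ equal $G^{(i)}(I-\lambda_iU)^{-1}$, where $G^{(i)}$ consists of the corresponding rows of $G$. Fact A.1 gives, with probability $1-Ce^{-cT}$ and for all $\beta$,

$$\beta^\top D\beta\ge\|\beta\|_m^2+\tfrac14\sum_i\lambda_i\|(I-\lambda_iU)^{-1}\beta\|^2. \tag{13}$$

Define

$$\beta_0=\beta,\qquad x_i=(I-\lambda_iU)^{-1}\beta_{i-1},\qquad\beta_i=-\lambda_iUx_i.$$

Restrict $\beta$ to the subspace on which $x_1,\dots,x_q,\beta_q\in V_m$. Its codimension is at most $2(m-1)(q+1)$.

By (10) and $\lambda_i\le s_m$, we have $\|\beta_i\|_m\le\|x_i\|_m/3$. Since $x_i=\beta_{i-1}-\beta_i$, it follows that $\|\beta_i\|_m\le\|\beta_{i-1}\|_m/2$. Consequently,

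$$\|\beta_q\|\le C_1T^22^{-q}\|\beta\|_m\le\|\beta\|_m .$$

The last term of (9), applied to $\beta$, is $\beta_q$. So (9), (13) and the Cauchy–Schwarz inequality give

$$\|\beta\|^2\le\Big(1+4\sum_i\frac{c_i^2}{\lambda_i}\Big)\beta^\top D\beta\le\frac{Cq^2T^3}{m^2}\,\beta^\top D\beta .$$

Given $i\le T$, take the largest power of two $m$ with $2(m-1)(q+1)<i$. Then $i/(8q)\le m\le T$. By the min–max principle, the $i$-th smallest eigenvalue of $D$ is at least $ci^2/(q^4T^3)$. ∎

We record a consequence. We always have $D\succeq\sigma^2I$, and $\sum_i\min\{\sigma^{-2},x/i^2\}\le C\min\{x,\sqrt x/\sigma\}$ for $x>0$. Thus, if $T\ge C\ell$ and $1\le\sigma^{-2}\le d$,

$$\mathbb E\operatorname{tr}D^{-1}\le C\min\big\{T^3\log^4T,\ \sigma^{-1}T^{3/2}\log^2T\big\}. \tag{14}$$

### B.5 Proof of Theorem 5.1

Suppose a learner succeeds with $T_0$ queries per batch. By the proof of Theorem 3.1(b), $T_0\ge\max\{1,c\rho\}$. Increase its budget to $T=\lceil CT_0\ell\rceil$, so that $T\ge\max\{\rho,C\ell\}$. If $T\ge d$ we are done, since $T_*\le2d$. Assume $T<d$.

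Use (1) with the mask of Lemma 5.3 and

$$\sigma=d^{-1/2},\qquad M_j=bI+\alpha W_0,\qquad\alpha=C_2\epsilon b/\sqrt d .$$

Here $b=C\ell^2$ exceeds the bound on $\operatorname{tr}\Lambda_j$, and we take $\epsilon_0\le1/(12C_2)$. The following estimates hold simultaneously with probability $1-o(1)$.

First, $H_j\succeq bI/2$ and $\operatorname{tr}H_j\le4bd$ for every $j$. So the instance is balanced.

Second, the direct sum of the $\Lambda_j$ has norm at most $C/T$ and squared Frobenius norm at most $Ckb/T$. By Fact A.1,

$$H=tI+\alpha W_0+\Delta,\qquad\|\Delta\|\le C\Big(\sqrt{\frac{bd}{kT}}+\frac d{kT}+\frac1{\sqrt k}\Big)\le C\epsilon b,$$

for some $t\in[b,2b]$. The last inequality uses $T\ge\rho$ and $\rho\le d$. In particular $\|H\|\le3b$, so the condition number is at most 6.

For large $C_2$, a successful estimate therefore determines $W_0$ to error $\sqrt d/4$, up to a multiple of $I$. Fact A.7, Lemma 5.2(a) and (14) give

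$$cd^2\le\mathsf I(W_0;\Pi)\le Ck\epsilon^2b^2\min\big\{T^3\ell^4,\ \sqrt d\,T^{3/2}\ell^2\big\}.$$

We have absorbed the term $T^2$, which is smaller than both entries of the minimum. It follows that

$$T^3\ge cd\rho/\ell^8\qquad\text{and}\qquad T^3\ge cd\rho^2/\ell^{12}.$$

Hence $T\ge cT_*/\ell^4$ and $T_0\ge cT_*/\ell^5$. ∎

### B.6 Proof of Theorem 5.4

Let $T=\lceil c_0(d^2/k)^{1/5}\rceil$ for a small constant $c_0$. Take the nodes $\lambda_i$ of Lemma B.3 with $q=T$ and $s=T^{-2}$, and put $n_i=200T+\lceil T^4/i^4\rceil$. Then $\lambda_i\asymp i^2/T^4$ and $\sum_in_i\lambda_i\le C$.

Let $\Sigma_0=I+W_0/(6\sqrt d)$, where $W_0$ is a GOE matrix conditioned on $\|W_0\|\le3\sqrt d$. Draw each input from

- $\mathcal N(0,n\lambda_iI)$ with probability $n_i/n$, for each $i\le T$;
- $\mathcal N(0,\Sigma_0)$ with probability $1/2$;
- $\mathcal N(0,I)$ otherwise.

Then $\Sigma=tI+\Sigma_0/2$ with $0<t\le C$, so its condition number is at most 3. Chernoff bounds and Fact A.1 show that, with probability $1-o(1)$, $\|H-\Sigma\|=o(1)$ and $\operatorname{tr}H_j\le4\operatorname{tr}\Sigma$ for all $j$. The instance is then balanced, and Theorem 3.1(a) gives the upper bound.

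For the lower bound, condition on the component labels. With probability $1-o(1)$, every batch has at least $n_i/2$ inputs of each type $i$ and at least $n'=\lfloor n/4\rfloor$ inputs from $\mathcal N(0,I)$. We put the Hessians into the form (1).

The inputs of type $i$ form a scalar block $\lambda_iI$ of $\Lambda_j$. Next, set aside $n'$ standard inputs in each batch. Their $k$ Gram matrices have the law of the diagonal blocks of one $kd\times kd$ Wishart matrix. By Fact A.6, at total variation cost $o(1)$, we may replace their contributions by $(n'/n)I+\sigma W_j$ with $\sigma=\sqrt{n'}/n$. Let $M_j$ be the remainder of $H_j$. All $\|M_j\|\le2$ with probability $1-o(1)$, and we replace $M_j$ by zero otherwise.

Since $U^T=0$ and $q=T$, the product in (9) vanishes. Arguing as in (13), with probability $1-Ce^{-cT}$ every $\beta$ satisfies

$$\|\beta\|^2\le C\sum_i\frac{c_i^2}{n_i\lambda_i^2}\,\beta^\top D_j\beta\le CT^4\,\beta^\top D_j\beta .$$

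As $\sigma^{-2}$ is polynomial in $d$ and $T\ge cd^{1/10}$, we get $\mathbb E\operatorname{tr}D_j^{-1}\le CT^5$. Lemma 5.2(b) and data processing give $\mathsf I(W_0;\Pi)\le CkT^5$. For small $c_0$ and $\epsilon_0$, Fact A.7 then shows that the learner succeeds with probability at most $1/2+o(1)$. ∎

### B.7 Proof of Theorem 6.1

(a) Obtain $\widehat H$ from Theorem 3.1(a) with $\epsilon=\epsilon_0\le1/4$. Each clean step $w\leftarrow w-\widehat H^{-1}\nabla L(w)$ reduces the $H$-norm of the error by a factor of at least 3.

(b) Increase the learner's number of rounds $T$, if necessary, so that $T\ge C\ell$. This costs a factor $O(\ell)$. We may assume $T\le c\sqrt\kappa$ and $T\le d^{1/10}$, since otherwise we are done.

**The instance.** Put $S=T+2$, $p=\lfloor d/S\rfloor$ and $k_0=\lfloor k/S\rfloor\ge p$. Split $w$ into blocks $w_0,\dots,w_{T+1}\in\mathbb R^p$, and split the batches into groups $0,\dots,T+1$ of size $k_0$. Let $O_1,\dots,O_{T+1}$ be independent Haar elements of $SO(p)$. Take $b=C\ell^2$ as in B.5 and $K=C_3bS^2$.

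A batch in group 0 has loss $\frac K2\|w_0-e_1\|^2$. A batch in group $r\ge1$ is a masked instance (1) on the $2p$ coordinates $(w_{r-1},w_r)$. It uses the mask of Lemma 5.3, $\sigma=(2p)^{-1/2}$, and the signal

$$M^{(r)}=K(-O_r\ \ I)^\top(-O_r\ \ I)+bI .$$

Every batch also has Hessian $(b/S)I$ on the leftover coordinates. Leftover batches have nothing else.

With probability $1-o(1)$, each batch in group $r\ge1$ satisfies $H_j\succeq M^{(r)}/2$ and $\operatorname{tr}((M^{(r)})^{-1}H_j)\le7p$ on its $2p$ coordinates. Since $kH$ dominates the sum over that group,

$$\operatorname{tr}(H^{-1}H_j)\le14pk/k_0+S\le30d.$$

The other batches satisfy the same bound, so the instance is balanced. By Fact A.1, the rescaled loss is

$$f(w):=\frac{2k}{k_0}L(w)=K\|w_0-e_1\|^2+K\sum_{r=1}^{T+1}\|w_r-O_rw_{r-1}\|^2+w^\top Qw,$$

where $bI/2\preceq Q\preceq CbI$. Its condition number is $O(S^2)$, which is at most $\kappa$.

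**An accurate solution finds the end of the chain.** Let $x_0=e_1$ and $x_r=O_rx_{r-1}$. Then $f(x)\le CbS$ and $f(0)=K$. If $\widehat w$ has accuracy $1/d$, the triangle and Cauchy–Schwarz inequalities give

$$\|\widehat w_{T+1}-x_{T+1}\|^2\le\frac{Sf(\widehat w)}K\le\frac Sd+\frac C{C_3}\le\frac1{100}$$

for large $C_3$. Let $\widehat u$ be the unit vector along $\widehat w_{T+1}$. The learner succeeds with probability at least $0.6$ on the random instance, so

$$\mathbb E\langle\widehat u,x_{T+1}\rangle\ge0.6\cdot0.99-0.4>0.1. \tag{15}$$

**Each rotation stays hidden.** Let $\Pi_t$ be the transcript after $t$ rounds. Apply Lemma 5.2(b) and (14) to group $r$, treating the other groups as part of the learner's randomness. This gives

$$\mathsf I(O_r;\Pi_T)\le J:=Ck_0T^7\ell^8. \tag{16}$$

**One link per round.** Let $\Theta_r$ denote all the data of group $r$. Given the past, a group's answers depend only on its own data. By induction on $t$, the $\Theta_r$ are therefore independent given $\Pi_t$. Let $\mu_{r,t}$ be the law of $O_r$ given $\Pi_t$. The same induction shows that $\mu_{r,t+1}$ is determined by $\Pi_t$ and $\Theta_r$.

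For a law $\mu$ on $SO(p)$ and a unit vector $x$, let $\psi(\mu,x)$ be the $\mathcal W_2$ distance between the law of $Ox$, with $O\sim\mu$, and the uniform law on the sphere. The function $\psi$ is 1-Lipschitz in $x$. For uniform $x'$ we have $\mathbb E\|(O-O')x'\|^2=\|O-O'\|_F^2/p$. Fact A.5 therefore gives

$$\mathbb E_{x'}\psi(\mu,x')^2\le C\,\mathrm{KL}(\mu\|\mathrm{Haar})/p^2. \tag{17}$$

Let $\mathcal G_t$ be generated by $\Pi_t,\Theta_1,\dots,\Theta_t$, and put

$$\delta_t=\big(\mathbb E\,\psi(\mu_{t+1,t},x_t)^2\big)^{1/2}.$$

This measures how far $x_{t+1}$ is from uniform given $\mathcal G_t$. We have $\delta_0=0$.

Fix $t<T$. Given $\mathcal G_t$, the vector $x_{t+1}$ depends only on $\Theta_{t+1}$, while $\mu_{t+2,t+1}$ depends only on $\Theta_{t+2}$. They are thus conditionally independent. Couple $x_{t+1}$ optimally, given $\mathcal G_t$, to a uniform vector $x'$, using fresh randomness. Then $\mathbb E\|x_{t+1}-x'\|^2=\delta_t^2$, and $x'$ is independent of $\mu_{t+2,t+1}$. The Lipschitz property, (16) and (17) give

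$$\delta_{t+1}\le\delta_t+C\sqrt J/p .$$

Since $\widehat u$ is $\mathcal G_T$-measurable and the uniform law has mean zero,

$$\mathbb E\langle\widehat u,x_{T+1}\rangle\le\mathbb E\big\|\mathbb E[x_{T+1}\mid\mathcal G_T]\big\|\le\delta_T\le\frac{CT\sqrt J}p\le\frac{CT^5\ell^4\sqrt k}d .$$

Together with (15), this gives $T\ge c(d^2/k)^{1/10}\ell^{-4/5}$. Undoing the initial increase of $T$ proves the claim. ∎
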